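# A Fourth-Root Law for the Scope of Spectrally Normalized Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoupled Graph Neural Network (GNN) computes the embedding of a node from a small subgraph, its scope. We ask how small the scope can be if the result must stay within $\varepsilon$ of an ordinary $L$-layer network. We consider mean-aggregation GCN and GraphSAGE with spectrally normalized weights, features in the unit ball, and a nondecreasing 1-Lipschitz activation such as ReLU. For fixed $\varepsilon\le 1/16$, in the worst case over graphs and widths, the answer is $\exp(\widetilde\Theta(L^{1/4}))$. For the lower bound we construct a wide ReLU GCN whose approximation requires reading $\exp(\Omega(L^{1/4}))$ nodes, whatever the extractor and the model placed on top of it. For the upper bound we show that a union of random walks with $\exp(O(L^{1/4}\log L))$ nodes always carries enough information. The published guarantee for neighbor sampling is exponential in $L$. Our upper bound concerns the size of the scope, and we do not claim that its decoder is efficient.

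## 1 Introduction

The receptive field of a GNN can grow exponentially with its depth. Zeng et al. [1] proposed to choose the two separately. Their shaDow-GNN extracts a subgraph of bounded size around the target and runs a model of any depth on it. They prove that decoupling loses none of the power of GraphSAGE [2], but that proof takes the whole $L$-hop neighborhood as the scope. We study how far the scope in this guarantee can be reduced. Two effects compete:

- *Averaging* favors small scopes. For a normalized linear network, $O(\varepsilon^{-2})$ random walks give accuracy $\varepsilon$ at every depth.
- *Nonlinearity* favors large scopes. An activation turns sampling noise into bias. Controlling the noise separately in each layer costs about $\varepsilon^{-2L}$ nodes [3].

**Normalized networks.** If each layer may amplify its input, a GNN can compute the parity of exponentially many features, and no small scope works. We therefore normalize the weights so that no layer amplifies. Other weights are handled by rescaling $\varepsilon$ (Section 3.3).

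**Main result.** Let $S(L,\varepsilon)$ be the scope size needed for the worst normalized $L$-layer network, of any width, and let $\lambda=\ln(1/\varepsilon)$. For $e^{-L/4}\le\varepsilon\le 1/16$ we prove
$$
\left\lfloor \tfrac1{30}L^{1/4}\lambda^{3/4}\right\rfloor\;\le\;\log_2 S(L,\varepsilon)\;\le\;O\!\left(L^{1/4}\lambda^{3/4}\log(L/\varepsilon)\right).
$$
Thus no scope of size polynomial in $L$ preserves the power of even a normalized GCN. Extra depth, pooling and ensembles do not change this. On the other hand, an exponentially large scope is never needed at fixed accuracy.

**Origin of the exponent.** We construct a stage that doubles the number of nodes one has to read and loses only an $O(1/r)$ fraction of the signal. It uses $O(r)$ rounds of absolute values. A normalized ReLU network performs each round accurately enough in $O(r^2)$ layers. About $r$ stages can be stacked before the signal fades, so $O(r^4)$ layers force $2^{\Omega(r)}$ reads. The upper bound shows that no other construction does substantially better.

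## 2 Preliminaries

Let $\mathcal G$ be a finite undirected graph, possibly with self-loops, in which each node $u$ has a nonempty neighbor set $\mathcal N_u$. Node features satisfy $\|x_u\|\le1$. Vector norms are Euclidean and matrix norms are spectral. A *contraction* is a linear map of norm at most 1. We write $e_z$ for the standard basis vector indexed by $z$.

**Definition 2.1 (Normalized network).** A normalized $L$-layer network starts from $h_u^{(0)}=x_u$ and computes
$$
h_u^{(\ell)}=\phi\Big(W_1^{(\ell)}h_u^{(\ell-1)}+W_2^{(\ell)}\frac1{|\mathcal N_u|}\sum_{w\in\mathcal N_u}h_w^{(\ell-1)}+b^{(\ell)}\Big),
\qquad \|W_1^{(\ell)}\|+\|W_2^{(\ell)}\|\le1 .
$$
The activation $\phi$ acts on each coordinate, is nondecreasing and 1-Lipschitz, and may depend on the layer. Widths and biases are arbitrary.

This is the GraphSAGE layer of [1] with a bias. With $W_1=0$ and self-loops it is a GCN [4] under random-walk normalization. ReLU, leaky ReLU and tanh are admissible activations.

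**Definition 2.2 (Simulator).** A simulator of scope $n$ for a network is a randomized algorithm that is given $\mathcal G$ and a target $v$ and reads the features of at most $n$ nodes, possibly adaptively. It has accuracy $\varepsilon$ if, on every input, its output is within $\varepsilon$ of $h_v^{(L)}$ with probability at least $2/3$. We let $S(L,\varepsilon)$ be the least $n$ such that every normalized $L$-layer network has a simulator of scope $n$ and accuracy $\varepsilon$.

Computation and access to the topology are free. A shaDow-GNN with a hop-based or PageRank-based extractor is therefore a simulator, and its scope is the number of nodes in its subgraphs. If an extractor inspects features, the inspected nodes count as well.

## 3 The Scope Required by Depth

We treat the lower bound as a problem of *secret sharing* (Section 3.1) and the upper bound as a problem of *Bayesian estimation* (Section 3.2). The proofs are in Appendix A.

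### 3.1 Lower Bound: Secret Sharing Perspective

We hide a value $s$ in the leaves of a tree so that few leaves reveal nothing about it, while the network still recovers it. The obvious method splits $s$ into two random shares at each node. However, averaging the encodings of two unrelated shares destroys a constant fraction of the signal.

We avoid this loss by keeping the messages of siblings close. Along a path from a leaf, the state turns toward an encoding of $s$ in $r$ steps of angle $\delta\approx 1/r$. Each step uses a fresh pair of shares and loses only $O(\delta^2)$.

We first work in an intermediate model. A *folding program* starts with vectors at the leaves of a complete binary tree. It applies a sequence of operations, each performed identically at all nodes of the current height. An operation is one of the following:

- a contraction;
- a *fold*, which replaces a fixed set of coordinates by their absolute values;
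- a *merge*, which moves up one level and gives each parent the mean of its two children.

All three operations commute with multiplication by positive scalars.

**Proposition 3.1.** *Let $r\ge2$ and $k\ge0$, and let $\mathbb F$ be a field of characteristic 2 and size $Q$, where $r\le Q<2r$. For each $s\in\mathbb F$ there is a random assignment of unit vectors to the leaves of the binary tree of height $kr$, and there is one folding program for all $s$, such that:*

1. *the program has $3kr$ folds and uses dimension $Q^{O(kr+1)}$;*
2. *its value at the root is always $a^ke_s$, where $a\ge e^{-6/r}$ depends only on $r$;*
3. *the joint law of any set of fewer than $2^k$ leaves does not depend on $s$.*

The identity $|x|=\mathrm{ReLU}(x)+\mathrm{ReLU}(-x)$ loses a factor of 2 after normalization. A slower implementation loses much less. A *partial ReLU* rectifies some coordinates and leaves the others unchanged.

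**Proposition 3.2.** *For $q\ge2$, let $c_q=\cos^q(\pi/2q)$. Then $c_q\ge e^{-5/(2q)}$, and any fold multiplied by $c_q$ is a composition of contractions and $2q$ partial ReLUs.*

Taking $q=r^2$ balances the two losses.

**Theorem 3.3.** *Let $e^{-L/4}\le\varepsilon\le1/16$. There is a normalized $L$-layer ReLU network with $W_1=0$ and width $\exp(O(\sqrt{L\lambda}\log L))$ for which every simulator of accuracy $\varepsilon$ has scope at least*
$$2^{\lfloor L^{1/4}\lambda^{3/4}/30\rfloor}.$$
*The bound holds on one fixed tree of maximum degree $2L+1$, with or without self-loops. It also holds under the symmetric normalization of GCN.*

### 3.2 Upper Bound: Bayesian Estimation Perspective

**Layers as random steps.** Let $p_\ell=\|W_1^{(\ell)}\|$. An *$\ell$-step* from $u$ returns a node $w$ and a contraction $U$:

- with probability $p_\ell$, it returns $w=u$ and $U=W_1^{(\ell)}/p_\ell$;
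- otherwise it returns a uniform $w\in\mathcal N_u$ and $U=W_2^{(\ell)}/(1-p_\ell)$.

When all features are zero, all nodes have the same state in layer $\ell$. Subtract that state from $h_u^{(\ell)}$ to obtain $y_u^{(\ell)}$. Then
$$
y_u^{(\ell)}=\phi_\ell\big(\mathbb E[\,U y_w^{(\ell-1)}]\big). \tag{1}
$$
Here $\phi_\ell$ acts on each coordinate by a nondecreasing 1-Lipschitz function that fixes 0. In particular $\|y_u^{(\ell)}\|\le1$.

**The extractor.** Fix integers $B$ and $k$. Take the $B$-ary tree of height $L$, whose leaves are the words in $\{1,\dots,B\}^L$. Place its root at $v$. If a tree node of height $\ell$ is placed at $u$, place its children by independent $\ell$-steps from $u$.

The *cost* of a leaf is the number of its letters different from 1. The *observation* at a leaf consists of the feature at its location and the matrices along its path. The extractor generates only the paths to leaves of cost at most $k$, and returns their observations. There are at most $(LB)^k$ such leaves. Their paths form a connected subgraph containing $v$, chosen without looking at any feature.

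**A norm for what is still unknown.** By the minimax theorem it will suffice to treat a random instance (graph, features, target) with a known law of finite support. For $j\ge0$, let $\mathcal F_j$ be generated by the observations at leaves of cost at most $j$, and put
$$R_jZ=Z-\mathbb E[Z\mid\mathcal F_j].$$
For $j<0$, put $R_jZ=Z$. Write $(Z,Z')=\mathbb E[Z^{\mathsf T}Z']$, with norm $\|\cdot\|_2$. For $\gamma\in(0,1)$ define
$$
\langle Z,Z'\rangle_*=\sum_{j=-\infty}^{k}w_j\,(R_jZ,R_jZ'),\qquad w_j=\gamma(1-\gamma)^{k-j}.
$$
The weights sum to 1, and those with $j<0$ sum to $\tau=(1-\gamma)^{k+1}$. Since $\|R_jZ\|_2$ is nonincreasing in $j$,
$$
\|Z\|_*\ge\|R_kZ\|_2,\qquad \|Z\|_*^2\ge\tau\|Z\|_2^2. \tag{2}
$$

Call the path $11\cdots1$ the *spine*. Let $u_L=v,u_{L-1},\dots,u_0$ be its locations, and let $U_\ell$ be the matrix of the step from $u_\ell$ to $u_{\ell-1}$. Let $\mathcal H_\ell$ be generated by the instance, $u_L,\dots,u_\ell$ and $U_L,\dots,U_{\ell+1}$.

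Conditional expectation on $\mathcal H_\ell$ is an orthogonal projection in the usual inner product. The extractor is designed to keep it nearly orthogonal in the new one.

**Proposition 3.4.** *Suppose $B\ge(\gamma\tau)^{-2}$. Let $Z$ be $\mathcal H_\ell$-measurable. Let $\Xi$ be a function of the instance and the spine with $\mathbb E[\Xi\mid\mathcal H_\ell]=0$. Then*
$$|\langle Z,\Xi\rangle_*|\le2\gamma\,\|Z\|_*\|\Xi\|_*.$$

Let $Y_\ell=y^{(\ell)}_{u_\ell}$. Proposition 3.4 alone allows $\|Y_\ell\|_*^2$ to grow by a factor $1+O(\gamma^2)$ in every layer. A monotone activation, however, cannot change its input without dissipating part of its norm. We use this to pay the same factor only once in $\Theta(\gamma^{-2})$ layers.

**Proposition 3.5.** *Let $q\ge1$, $\gamma=1/(28\sqrt q)$ and $B\ge(\gamma\tau)^{-2}$. If $0\le s<t\le L$ and $t-s\le q$, then*
$$\|Y_t\|_*^2\le e^{1/q}\,\|Y_s\|_*^2.$$

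**Theorem 3.6.** *Let $0<\varepsilon\le1/3$. Every normalized $L$-layer network has a simulator of accuracy $\varepsilon$ that uses the extractor above and visits at most*
$$\exp\!\Big(O\big((L^{1/4}\lambda^{3/4}+\lambda)\log(L/\varepsilon)\big)\Big)$$
*nodes. The implied constant is absolute. The map from observations to the output depends only on the network and $\varepsilon$.*

### 3.3 Consequences for Decoupled Models

**Corollary 3.7.** *If $L^{-O(1)}\le\varepsilon\le1/16$, then $S(L,\varepsilon)=\exp(L^{1/4+o(1)})$ as $L\to\infty$.*

**Remark on the activation.** Theorem 3.6 needs monotonicity. With $\phi(x)=|x|$, each fold takes one layer and loses nothing. The proof of Theorem 3.3, with $r=\Theta(\sqrt L)$, then gives a lower bound of $2^{\Omega(\sqrt L)}$ at fixed $\varepsilon$.

**Remark on the weights.** Suppose that $\prod_\ell(\|W_1^{(\ell)}\|+\|W_2^{(\ell)}\|)=\Lambda\ge1$. Dividing the states of each layer by the corresponding partial product gives a normalized network. So Theorem 3.6 applies with $\varepsilon/\Lambda$ in place of $\varepsilon$.

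**Remark on the decoder.** The decoder in Theorem 3.6 comes from a minimax argument. It uses the tree of sampled walks, which is more information than the induced subgraph alone. We do not claim that it is fast or that it is a GraphSAGE model.

## 4 Related Work

**Sampling for GNNs.** Neighbor sampling [2], layer sampling [5], control variates [6] and subgraph sampling [7] reduce the cost of training. Zeng et al. [1] also bound the scope at inference. The closest analysis is by Sato, Yamada and Kashima [3]. For a wider class of Lipschitz networks, they approximate one embedding with $O(\varepsilon^{-2L}\log^{L-1}(1/\varepsilon))$ queries at constant confidence, and they prove optimality for $L=1$. Their depth is fixed, while our bounds describe the growth with depth.

**Nested expectations.** Equation (1) is a repeatedly nested expectation in the sense of Rainforth et al. [8]. Multilevel estimators [9, 10] improve the dependence on $\varepsilon$, and Syed and Wang [9] point out that their cost remains exponential in the depth. Polynomial dependence on depth is known for special recursions [11], including optimal stopping at fixed accuracy [12]. We know of no published subexponential upper bound or superpolynomial lower bound for the networks of Definition 2.1.

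**Sources of the techniques.** Recursive additive secret sharing is classical [13]. Replacing one large rotation by many small projections is the mechanism of the quantum Zeno effect [14], and we use it in Propositions 3.1 and 3.2. Anil, Lucas and Grosse [15] identified the difficulty of computing absolute values with norm-constrained ReLU networks. The dissipation used in Proposition 3.5 is firm nonexpansiveness, which Combettes and Pesquet [16] applied to neural networks. Bypassing a ReLU with a bias is also used in [1].

## 5 Conclusion

For normalized GCN and GraphSAGE at fixed accuracy, the logarithm of the necessary scope grows as the fourth root of the depth, up to a logarithmic factor. The result is asymptotic and worst-case, so it does not conflict with the success of small scopes on benchmarks. Three questions remain open: whether the logarithmic factor can be removed, whether the decoder can be made efficient, and how the answer changes when the width is polynomial in $L$.

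## A Proofs

### A.1 Proofs for the Lower Bound

We use the inequality $\cos x\ge e^{-x^2}$ for $0\le x\le1$.

**Proof of Proposition 3.1.** Let $H$ be the orthogonal Hadamard matrix defined by $He_z=Q^{-1/2}(\chi(z))_\chi$, where $\chi$ ranges over the $\pm1$-valued additive characters of $\mathbb F$. Let $*$ be an extra index. We need two operations, each using one fold.

*Erase* maps $e_z\otimes y$ to $y$ whenever $y$ has nonnegative entries. Apply $H$ to the first factor and take absolute values. This gives $Q^{-1/2}\mathbf 1\otimes y$, which a contraction maps to $y$.

*Add* maps $(e_z,e_{z'})$ to $(e_*,e_{z+z'})$. Apply $H$ to both parts. For each $\chi$, apply the orthogonal map $(x,y)\mapsto(x+y,x-y)/\sqrt2$ to the two coordinates indexed by $\chi$, take absolute values, and apply the same map again. This sends $(x,y)\in\{\pm1\}^2$ to $(1,xy)$. Applying $H^{-1}$ to both parts gives $(e_0,e_{z+z'})$. In the first part, keep only coordinate 0 and call it $*$.

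*One stage.* Put
$$\delta=\frac{\pi}{2r+2},\qquad \psi_\theta(z)=\cos\theta\,e_*+\sin\theta\,e_z.$$
On a binary tree of height $r$, assign *records* from the top down. The root has the empty record. A node with record $\rho$ draws a fresh uniform $z_0\in\mathbb F$ and sets $z_1=z_0+s$. Its child $c\in\{0,1\}\subset\mathbb F$ receives the record $(\rho,c,z_c)$.

The record of a bottom node lies in $\mathbb F^{2r}$. It consists of the address of the node and $r$ independent uniform elements, so its law does not depend on $s$.

We maintain the following invariant: up to a common positive factor, a node of height $j$ with record $\rho$ holds $e_\rho\otimes\psi_{j\delta}(s)$. At height 0 this vector is $e_\rho\otimes e_*$.

For $1\le j\le r$, let $\theta=j\delta$, $\alpha=\theta-\delta$ and $\beta=\theta+\delta$. All three angles lie in $[0,\pi/2]$, so every use of Erase below has a nonnegative $y$. Child $c$ holds $e_\rho\otimes e_c\otimes e_{z_c}\otimes\psi_\alpha(s)$. We proceed in four steps.

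1. Permute coordinates by adding the third index to the fourth, unless the fourth is $*$. This replaces $\psi_\alpha(s)$ by $\psi_\alpha(z_{1-c})$. Apply the isometry $x\mapsto(\cos\beta\,x,\sin\beta\,x)$ and erase $z_c$ in the first copy, labeling that copy by $*$. The result is $e_\rho\otimes e_c\otimes\psi_\beta(z_c)\otimes\psi_\alpha(z_{1-c})$.

2. Swap the last two factors on the coordinates with $c=1$, and erase $c$. The two children now hold
$$e_\rho\otimes\psi_\beta(z_0)\otimes\psi_\alpha(z_1)\quad\text{and}\quad e_\rho\otimes\psi_\alpha(z_0)\otimes\psi_\beta(z_1).$$

3. Merge. The parent holds $e_\rho$ tensored with
$$
(\cos^2\theta-\sin^2\delta)\,e_*\otimes e_*+\sin\theta\cos\theta\,(e_{z_0}\otimes e_*+e_*\otimes e_{z_1})+(\sin^2\theta-\sin^2\delta)\,e_{z_0}\otimes e_{z_1}.
$$

4. In each block indexed by a record, apply Add to the middle pair. Simultaneously, permute $e_{z_0}\otimes e_{z_1}$ to $e_{z_0}\otimes e_s$ and erase $z_0$. These operations act on disjoint coordinates, so they share one fold. We obtain two copies of $e_*$ and two copies of $e_s$, with respective coefficient pairs
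$$(\cos^2\theta-\sin^2\delta,\ \sin\theta\cos\theta)\quad\text{and}\quad(\sin\theta\cos\theta,\ \sin^2\theta-\sin^2\delta).$$
Combine each pair by the contraction $(x,y)\mapsto x\cos\theta+y\sin\theta$. The coefficients become $\cos^2\delta\cos\theta$ and $\cos^2\delta\sin\theta$.

The parent thus holds $\cos^2\delta\cdot e_\rho\otimes\psi_\theta(s)$, after three folds. At the root we discard the coordinate $*$. Since $\sin(r\delta)=\cos\delta$, the stage turns the vectors $e_\rho$ at its bottom nodes into $\cos^{2r+1}\delta\cdot e_s$.

*Recursion.* For $k=0$, the single leaf holds $e_s$. For $k\ge1$, draw records on the top $r$ levels as above.

Consider a bottom node of this stage, with record $\rho$. For each of the $Q^{2r}$ linear functionals $f:\mathbb F^{2r}\to\mathbb F$, run an independent copy of the construction for $k-1$ on the subtree of this node, with secret $f(\rho)$. At each leaf, concatenate the resulting vectors and multiply by $Q^{-r}$. This gives a unit vector.

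Running the programs in parallel needs no additional folds. It produces $a^{k-1}Te_\rho$ at the bottom node, where
$$Te_\rho=Q^{-r}\bigoplus_f e_{f(\rho)}.$$
Distinct records agree under exactly a $1/Q$ fraction of the functionals. Hence
$$T^{\mathsf T}T=(1-1/Q)I+Q^{-1}\mathbf 1\mathbf 1^{\mathsf T}\succeq(1-1/Q)I.$$
With $T^+$ denoting the pseudoinverse, $\sqrt{1-1/Q}\;T^{+}$ is therefore a contraction. It sends $Te_\rho$ to $\sqrt{1-1/Q}\,e_\rho$. We follow it with the stage above. This proves property 2 with
$$a=\sqrt{1-1/Q}\,\cos^{2r+1}\delta\ge e^{-1/r}e^{-5/r}.$$
Each stage adds $3r$ folds and multiplies the dimension by $Q^{O(r)}$, which proves property 1.

*Privacy.* Property 3 is trivial for $k=0$. For $k\ge1$, fix fewer than $2^k$ leaves. At most one bottom node of the top stage has $2^{k-1}$ or more of them below it.

Given all records of the top stage, the subtrees are independent. By induction, the chosen leaves in every other subtree have a law that does not depend on the records. The law in the exceptional subtree depends only on the record at its root, and the law of that record does not depend on $s$. ∎

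**Proof of Proposition 3.2.** Put $\eta=\pi/(2q)$. Embed each coordinate $x$ to be folded as $(x,0)$ in its own plane. Positive values have direction 0, and negative values have direction $\pi$.

For $i=1,\dots,q$, project onto the half-plane of directions $[-i\eta,\pi-i\eta]$. Direction 0 stays fixed. Each projection turns the other ray by $\eta$ and scales it by $\cos\eta$, until it reaches direction $\pi/2$.

Next, for $i=1,\dots,q$, project onto the half-plane of directions $[i\eta,\pi+i\eta]$. Direction $\pi/2$ stays fixed, and the ray of direction 0 is moved to it in the same way. For either sign of $x$, the result is $(0,c_q|x|)$.

Each projection is a ReLU on one coordinate between two rotations, and all planes are processed in parallel. We multiply the coordinates outside the fold by $c_q$. Finally, $c_q\ge e^{-q\eta^2}\ge e^{-5/(2q)}$. ∎

**Proof of Theorem 3.3.** Set
$$r=\lfloor(4L/\lambda)^{1/4}\rfloor,\qquad q=r^2,\qquad k=\lfloor\lambda r/28\rfloor.$$
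Since $\lambda\le L/4$, we have $r\ge2$ and $r\ge\frac23(4L/\lambda)^{1/4}$. Hence $k\ge\lfloor L^{1/4}\lambda^{3/4}/30\rfloor$.

*The layers.* Take the program of Proposition 3.1 and replace its folds using Proposition 3.2. Contractions compose and commute with averaging. We can therefore arrange the program in layers of the form "average, apply a contraction $W^{(\ell)}$, apply a partial ReLU".

Use one layer for each partial ReLU, one *merge layer* for each merge, and one for the last contraction. Outside the merge layers, the average is over identical vectors. For $k\ge1$ the number of layers is
$$6qkr+kr+1\le7kr^3\le\lambda r^4/4\le L.$$
For $k=0$, one layer suffices. Pad with identity layers to depth $L$. The width is $Q^{O(kr+1)}=\exp(O(\sqrt{L\lambda}\log L))$.

*The graph.* Let $\mathcal G$ be the ball of radius $L+1$ around $v$ in the $(2L+1)$-regular tree. Designate one neighbor of $v$ as its parent. Then $v$ and its descendants within distance $L$ each have $2L$ children. A descendant at distance $L-\ell$ has *height* $\ell$.

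If layer $\ell$ is a merge layer, label half of the children of each node of height $\ell$ by 0 and the other half by 1. The labels on the path to a node of height 0 then name a leaf of the binary tree. Give the node the vector of that leaf as its feature. All other features are zero.

Run the layers with mean aggregation on $\mathcal G$. After $\ell-1$ layers, a node of height $\ell$ and its parent still have state zero. In layer $\ell$, that node therefore receives $\mu$ times the mean of its children. Here $\mu=2L/(2L+1)$ without self-loops and $\mu=2L/(2L+2)$ with them. In both cases $\mu^L\ge1/e$.

By induction on $\ell$ and positive homogeneity, the output at $v$ is $Ae_s$, where
$$
A=\mu^Lc_q^{3kr}a^k\ge e^{-1-14k/r}\ge\sqrt\varepsilon/e .
$$
Outputs for distinct secrets are at distance $\sqrt2A$. This exceeds $2\varepsilon$ because $\varepsilon\le1/16$.

*Ordinary ReLUs.* All states and pre-activations above have norm at most 1. Let $o^{(\ell)}$ be the indicator vector of the coordinates that layer $\ell$ does not rectify, and let $o^{(0)}=0$. Use a full ReLU with
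$$W_2^{(\ell)}=W^{(\ell)},\qquad b^{(\ell)}=o^{(\ell)}-W^{(\ell)}o^{(\ell-1)}.$$
By induction, this shifts every state in layer $\ell$ by $o^{(\ell)}$. Distances between outputs are unchanged.

All nodes within distance $L$ of $v$ have the same degree. Symmetric normalization therefore gives the same output at $v$.

*Indistinguishability.* Fix the coins of a simulator that reads fewer than $2^k$ features. Any given transcript occurs exactly when a fixed set of fewer than $2^k$ leaves holds specified vectors. By Proposition 3.1, its probability does not depend on $s$.

The output thus has the same law under two distinct secrets. It cannot lie with probability at least $2/3$ in each of two disjoint balls of radius $\varepsilon$. ∎

### A.2 Proofs for the Upper Bound

**Proof of Proposition 3.4.** If $\ell=0$, then $\Xi=0$. Otherwise let $t$ be the spine node of height $\ell$.

Define a modified cost that does not charge for the step out of $t$. It lowers the cost of each leaf by 0 or 1. Let $\mathcal F'_j$ and $R'_j$ be the corresponding $\sigma$-fields and residuals, with $R'_j=I$ for $j<0$. For $j\ge0$,
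$$\mathcal F_j\subseteq\mathcal F'_j\subseteq\mathcal F_{j+1}.$$
Hence $\Delta_j=R_j-R'_j$ is an orthogonal projection in $L^2$, and it is zero for $j<0$. We have
$$
(R_jZ,R_j\Xi)=(R'_jZ,\Xi)+(\Delta_jZ,\Delta_j\Xi). \tag{3}
$$

For the first term, let $\Xi^{(i)}$ be $\Xi$ evaluated on the path that follows the spine to $t$, moves to child $i$, and then uses only the letter 1. Given $\mathcal H_\ell$, the variables $\Xi=\Xi^{(1)},\dots,\Xi^{(B)}$ are independent and identically distributed with mean zero.

Permuting the $B$ subtrees of $t$ preserves the probability law, the variable $Z$ and the $\sigma$-field $\mathcal F'_j$. It therefore preserves $R'_jZ$. Using (2) and the assumption on $B$,
$$
|(R'_jZ,\Xi)|=\Big|\Big(R'_jZ,\frac1B\sum_i\Xi^{(i)}\Big)\Big|\le\frac{\|Z\|_2\|\Xi\|_2}{\sqrt B}\le\gamma\|Z\|_*\|\Xi\|_*.
$$

For the second term, $\|\Delta_jZ\|_2^2\le\|R_jZ\|_2^2-\|R_{j+1}Z\|_2^2$. Summation by parts gives
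$$
\sum_{j\le k}w_j\|\Delta_jZ\|_2^2\le\sum_{j\le k}(w_j-w_{j-1})\|R_jZ\|_2^2=\gamma\|Z\|_*^2 .
$$
The same bound holds for $\Xi$. Multiply (3) by $w_j$, sum over $j$, and apply Cauchy–Schwarz. ∎

**Proof of Proposition 3.5.** In this proof all norms and inner products of random vectors are the starred ones. Put $\kappa=2\gamma=1/(14\sqrt q)$. Define
$$
P_\ell=\mathbb E[U_\ell Y_{\ell-1}\mid\mathcal H_\ell],\qquad \xi_\ell=U_\ell Y_{\ell-1}-P_\ell,
$$
$$
\nu_\ell=P_\ell-Y_\ell,\qquad \omega_\ell=(I-U_\ell^{\mathsf T}U_\ell)Y_{\ell-1}.
$$
By (1), $Y_\ell=\phi_\ell(P_\ell)$. The variables $Y_\ell,P_\ell,\nu_\ell$ are $\mathcal H_\ell$-measurable, and $U_\ell,\xi_\ell,\omega_\ell$ are $\mathcal H_{\ell-1}$-measurable.

*Dissipation.* The matrix $U_\ell$ is $\mathcal F_0$-measurable, so multiplication by it commutes with every $R_j$. It is thus a contraction in the starred norm, with adjoint $U_\ell^{\mathsf T}$. Since $0\preceq I-U_\ell^{\mathsf T}U_\ell\preceq I$,
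$$\|Y_{\ell-1}\|^2\ge\|P_\ell+\xi_\ell\|^2+\|\omega_\ell\|^2.$$

In each coordinate, both $Y_\ell$ and $\nu_\ell$ are nondecreasing functions of the same coordinate of $P_\ell$, and both functions vanish at 0. Their product is nonnegative, and so is their covariance conditional on any $\sigma$-field. The first fact handles $j<0$ and the second handles $j\ge0$, giving $\langle Y_\ell,\nu_\ell\rangle\ge0$. Hence
$$\|P_\ell\|^2\ge\|Y_\ell\|^2+\|\nu_\ell\|^2.$$

Summing these inequalities over $s<\ell\le t$ gives
$$
\|Y_t\|^2+D\le\|Y_s\|^2-2C, \tag{4}
$$
where
$$
D=\sum_{\ell=s+1}^t\big(\|\xi_\ell\|^2+\|\nu_\ell\|^2+\|\omega_\ell\|^2\big),\qquad C=\sum_{\ell=s+1}^t\langle P_\ell,\xi_\ell\rangle .
$$

*Accumulated noise.* Let $\Xi_s=0$ and $\Xi_\ell=U_\ell\Xi_{\ell-1}+\xi_\ell$. Since $\mathcal H_\ell\subseteq\mathcal H_{\ell-1}$, induction gives $\mathbb E[\Xi_\ell\mid\mathcal H_\ell]=0$.

Let $M=\max_{s\le\ell\le t}\|\Xi_\ell\|$. Apply Proposition 3.4 at height $\ell-1$ to $U_\ell^{\mathsf T}\xi_\ell$ and $\Xi_{\ell-1}$. This yields
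$$\|\Xi_\ell\|^2\le\|\Xi_{\ell-1}\|^2+2\kappa M\|\xi_\ell\|+\|\xi_\ell\|^2.$$
Summing, we get $M^2\le2\kappa M\sqrt{qD}+D=M\sqrt D/7+D$. Therefore $M\le2\sqrt D$.

*The cross term.* Substitute $\xi_\ell=\Xi_\ell-U_\ell\Xi_{\ell-1}$ into $C$ and regroup:
$$
C=\langle Y_t+\nu_t,\Xi_t\rangle+\sum_{\ell=s+1}^{t-1}\big\langle P_\ell-U_{\ell+1}^{\mathsf T}P_{\ell+1},\,\Xi_\ell\big\rangle .
$$
From the definitions,
$$P_\ell-U_{\ell+1}^{\mathsf T}P_{\ell+1}=\nu_\ell+U_{\ell+1}^{\mathsf T}\xi_{\ell+1}+\omega_{\ell+1},$$
and this vector is $\mathcal H_\ell$-measurable. Proposition 3.4 therefore applies to every term of $C$. With Cauchy–Schwarz,
$$
|C|\le\kappa M\big(\|Y_t\|+\sqrt{3qD}\big)\le2\kappa\sqrt D\,\|Y_t\|+\frac D4\le4\kappa^2\|Y_t\|^2+\frac D2 .
$$
Substituting in (4) gives $(1-8\kappa^2)\|Y_t\|^2\le\|Y_s\|^2$. Since $8\kappa^2\le1/(24q)$, the claim follows. ∎

**Proof of Theorem 3.6.** Choose
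$$
q=\big\lceil\sqrt{L/\lambda}\,\big\rceil,\qquad \gamma=\frac1{28\sqrt q},\qquad k=\Big\lceil\frac{3\lambda+4}{\gamma}\Big\rceil,\qquad B=\lceil(\gamma\tau)^{-2}\rceil .
$$

*Error under a prior.* The feature $Y_0$ at the end of the spine is $\mathcal F_0$-measurable and lies in the unit ball. Hence $\|Y_0\|_*^2\le\tau\le e^{-3\lambda-4}$.

Split the layers into $\lceil L/q\rceil$ blocks of length at most $q$, and note that $\lceil L/q\rceil/q\le\lambda+1$. By (2) and Proposition 3.5,
$$
\mathbb E\big\|Y_L-\mathbb E[Y_L\mid\mathcal F_k]\big\|^2\le\|Y_L\|_*^2\le e^{\lambda+1}\tau\le\varepsilon^2/12. \tag{5}
$$
This holds for every finitely supported law of the instance.

*One decoder for all instances.* First restrict the features to a finite $\varepsilon/2$-net inside the unit ball. The list of observations at leaves of cost at most $k$ then takes values in a finite set that does not depend on the graph.

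A decoder is a map from this set to the unit ball of the output space. Decoders form a compact convex set. On each instance, the mean squared error is a continuous convex function of the decoder.

Consider any finite collection of instances. The average error is linear in the prior on this collection, so the minimax theorem for convex–concave functions applies. Together with (5), it gives a decoder with mean squared error at most $\varepsilon^2/12$ on every member of the collection. By compactness, one decoder achieves this on all instances. By Markov's inequality, its error is at most $\varepsilon/2$ with probability at least $2/3$.

For general features, round each observed feature to the net by a fixed rule. This runs the decoder on the instance in which all features are rounded. By (1), that rounding changes the output by at most $\varepsilon/2$. Adding back the known zero-feature state of layer $L$ gives an estimate of $h_v^{(L)}$ with accuracy $\varepsilon$.

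*Size.* The extractor visits at most $(L+1)(LB)^k$ nodes. We have
$$k=O(\lambda\sqrt q)=O(L^{1/4}\lambda^{3/4}+\lambda).$$
Also $\ln(1/\tau)\le2\gamma(k+1)=O(\lambda)$, so $\ln(LB)=O(\log(L/\varepsilon))$. This gives the stated bound. ∎

Corollary 3.7 follows from Theorems 3.3 and 3.6, since $\ln 16\le\lambda=O(\log L)$.
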